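# How Many Pieces Can Be Recovered in Space-Factor-Guided Functional Principal Component Analysis? Near-Minimax Separation on Jittered Designs and a Barrier on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Space-factor-guided functional principal component analysis (SF-FPCA) writes the loadings of $p$ regions as a smooth spatial function plus a component that is constant on unknown pieces. Its identifiability theory requires one piece to contain at least half of the regions. We allow pieces of any size and shape. Suppose that there are at most $G$ pieces, the smooth part has Hölder order $\beta>1$ and seminorm at most $L$, the errors are Gaussian with known variance $\sigma^2$, and the regions lie on a randomly jittered lattice in dimension $d$. For a fixed number $q$ of latent factors and $q+2\le G\le cp/\log p$, we determine, up to logarithmic factors, the separation between pieces that is necessary and sufficient for exact recovery. A polynomial-time procedure that knows these class parameters attains it. Without noise, the threshold is $LG^{\max(1,\beta/d)}p^{-\beta/d}$, however steep the smooth part is. With $T$ observations per region, the effective noise level is $\sigma T^{-1/2}$ for strong factors, and $\sigma T^{-1/4}$ for two or more factors of unrestricted strength. The jitter is essential: on an exact lattice, the number of pieces identifiable in the worst case falls from nearly $p$ to order $p^{1/(2d)}$.

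**Key words and phrases:** Exact recovery; factor analysis; high-dimensional functional data; identifiability; jittered sampling

## 1 Introduction

Curves measured on different brain regions resemble one another because the regions are close together, because they belong to the same system, or both. Wen et al. (2025) introduced SF-FPCA to tell these explanations apart. The loading of a region of interest (ROI) is a smooth function of its position plus a vector shared by all ROIs in its piece. The pieces need not be contiguous, and neither their number nor their membership is known. Interpreting them requires that the data determine them.

Wen et al. (2025) proved identifiability by making the piecewise constant matrix sparse, following Wang et al. (2017). Their condition (I1) forces at least half of the ROIs into one piece. With their 95 ROIs and three factors, it allows at most 45 nonzero rows, so some piece must contain 50 ROIs. The largest piece they find contains 34. The theory thus does not cover the kind of partition that the method discovers.

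Three lines of work are related. First, Fan et al. (2016) studied loadings that depend smoothly on covariates, without latent pieces. Second, sharp thresholds for clustering Gaussian mixtures are known when there is no smooth part (Chen and Yang, 2021; Ndaoud, 2022). Third, separating a smooth field from a few levels underlies bias correction in magnetic resonance imaging (Wells et al., 1996). The closest theory is that of Vinas and Amini (2025). On general metric spaces, they identify the labels from noiseless data when the gap between levels exceeds a multiple of $G$ times the modulus of continuity of the smooth part at the distance between neighboring sites. For a Lipschitz function on our designs, this gap is of order $G\,\mathrm{Lip}(f)\,p^{-1/d}$.

We show that beyond Lipschitz smoothness the problem changes in character. Pieces can be recovered when their gaps are far smaller than the variation between neighbors, and the answer depends on the arithmetic of the design as well as its spacing. The key is a theorem in the spirit of Sard (1942): at suitably random sites, a smooth function of appreciable oscillation cannot stay near a locally sparse set of differences between levels. This yields the minimax separation on jittered lattices up to logarithms, for up to order $p/\log p$ pieces, with the factors unobserved. Randomized sampling is a classical remedy for aliasing (Cook, 1986). Here it raises the number of identifiable pieces in three dimensions from order $p^{1/6}$ to at least order $p/\log p$.

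Section 2 gives the model and the identifiability results, and Section 3 describes the procedure. Sections 4 and 5 treat irregular designs and lattices. Section 6 discusses limitations. All proofs are in the supplementary material at the end.

## 2 Model

Let $s_1,\dots,s_p\in[0,1]^d$ be the distinct centers of the ROIs, which we call sites. The SF-FPCA model is
$$\mathbf X_i(t)=(\mathbf B+\mathbf f)\mathbf h_i(t)+\mathbf u_i(t),\qquad i=1,\dots,n,$$
where $\mathbf h_i(t)\in\mathbb R^q$ is latent and $\Theta=\mathbf B+\mathbf f$ has rows $\theta_j=b_j+f(s_j)$. Subject $i$ is observed at $n_i$ arbitrary times. Arranging the $T=\sum_i n_i$ observed vectors as columns gives
$$\mathbf X=\Theta\mathbf H+\sigma\mathbf Z.\tag{1}$$
We condition on the sites and on the unknown $q\times T$ matrix $\mathbf H$. We assume that $\mathbf Z$ has independent $N(0,1)$ entries and, to fix the scale, that the singular values of $T^{-1/2}\mathbf H$ lie in $[1/2,2]$. No expansion of the factor processes is needed.

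Write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}_Qg=\sup_{s,t\in Q}|g(s)-g(t)|$. Fix $\beta>1$, put $\ell=\lceil\beta\rceil-1$, and define
$$[g]=\max_{\alpha_1+\dots+\alpha_d=\ell}\ \sup_{s\ne t}\frac{|\partial^\alpha g(s)-\partial^\alpha g(t)|}{|s-t|^{\beta-\ell}}.$$
Polynomials always have degree at most $\ell$, so their seminorm is zero. Cubes are axis-parallel.

Let $\mathcal C(G,L,\Delta)$ consist of the pairs $(\mathbf B,f)$ for which $[f]\le L$ and the $b_j$ take at most $G$ values, any two of which are at least $\Delta>0$ apart. The pieces are the sets of ROIs on which $b_j$ is constant. They may be singletons or interlaced, and they may depend on the sites. Neither the levels nor the polynomial part of $f$ is bounded.

Put $N=\lfloor p^{1/d}\rfloor$, and divide $[0,1]^d$ into $N^d$ equal cubes, called cells. Fix $\kappa\in(0,1/2]$. We use the following conditions.

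**(D1)** The sites are independent. The measure $\mu(E)=\sum_j\mathbb P(s_j\in E)$ dominates $\kappa p$ times Lebesgue measure on some cube of side $\kappa/N$ inside each cell.

**(D2)** $\|s_j-s_k\|_\infty\ge\kappa/N$ for $j\ne k$.

**(S)** The smallest singular value of $\Theta$ exceeds $32\sigma(1+\sqrt{p/T})$.

A *jittered lattice* has $p=N^d$ independent sites, each uniform on the central cube of side $\kappa/N$ of its own cell. It satisfies (D1) and (D2). Independent draws from a density bounded below by $\kappa$ satisfy (D1). Condition (S) says that the factors are strong, and we give results both with and without it.

Throughout, $c$ and $C$ denote positive constants that depend only on $(\beta,d,q,\kappa)$ and may change from line to line. We take $p\ge C$.

**Theorem 1.** *Under (D1), there is an event $\mathcal E$, determined by the sites and of probability at least $1-1/p$, on which the following holds simultaneously for all choices below. Let $Q\subset[0,1]^d$ be a cube of side at least $w$, and let $g:[0,1]^d\to\mathbb R^q$. Let $A,\tilde A\subset\mathbb R^q$ have at most $G$ points each, and suppose that every ball of radius $\Delta$ contains at most $G$ points of $\mathcal A=A-\tilde A$. If*
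$$pw^d\ge CG\log p,\qquad \operatorname{osc}_Qg\ge\Delta\ge C[g]\{w^\beta+G(\log p/p)^{\beta/d}\},\tag{2}$$
*then at least $cpw^d$ sites in the interior of $Q$ satisfy $\operatorname{dist}\{g(s_j),\mathcal A\}\ge c\Delta/G$.*

In particular, a function with unit oscillation and seminorm at most one takes at least $c(p/\log p)^{\min(1,\beta/d)}$ distinct values at the sites, even if it is chosen after seeing them. The exponent changes at $\beta=d$, which is also the critical smoothness in Sard's theorem for real-valued functions.

**Corollary 1.** *Suppose that $\mathcal E$ holds, $w\le1$, $pw^d\ge CG\log p$ and $\Delta\ge CL\{w^\beta+G(\log p/p)^{\beta/d}\}$. Then any two members of $\mathcal C(G,L,\Delta)$ with different partitions satisfy*
$$\|\Theta-\tilde\Theta\|_F\ge c\Delta\min\{1,(pw^d)^{1/2}/G\}.$$

For a finite basis expansion of $f$, as used by Wen et al. (2025), an elementary argument gives identifiability with explicit constants and for every $p$, although it gives no stability under noise.

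**Proposition 1.** *Let $\mathcal M$ be a $\tau$-dimensional space of real analytic functions on $[0,1]^d$ that contains the constants. Let the sites be independent with densities, and let $p\ge\tau+2G-2$. Almost surely, the following holds for all $f,\tilde f$ with coordinates in $\mathcal M$ and all $\mathbf B,\tilde{\mathbf B}$ with at most $G$ distinct rows. If $\Theta=\tilde\Theta R$ for an invertible matrix $R$, then the partitions agree and $f-R^\top\tilde f$ is constant.*

With 95 ROIs and eight pieces, this permits 81 basis functions and requires no sparsity.

## 3 Estimation Procedure

The inputs are $q,\beta,\sigma,G,L,\Delta$ and a width $w\le1$, chosen in Supplementary Material B. We list candidate partitions on a small cube, extend each to all ROIs, and compare the extensions. Define the effective noise level
$$\varepsilon=\begin{cases}\sigma T^{-1/2}&\text{if (S) is assumed},\\ \sigma T^{-1/4}&\text{otherwise},\end{cases}\tag{3}$$
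and put $\eta=C\varepsilon\sqrt{\log p}$, $L_0=2L$ and $\Delta_0=\Delta/4$.

We first use the standard device of Gaussian data splitting. Generate $\mathbf Z_0,\dots,\mathbf Z_3$ with independent $N(0,4\sigma^2)$ entries and average $\bar{\mathbf Z}$. The matrices $\mathbf X^{(r)}=\mathbf X+\mathbf Z_r-\bar{\mathbf Z}$ are independent copies of (1) with noise level $2\sigma$. For $r=1,2,3$, set $Y^{(r)}=T^{-1/2}\mathbf X^{(r)}$. If (S) is assumed, use $Y^{(r)}=T^{-1/2}\mathbf X^{(r)}V$ instead, where $V$ contains the leading $q$ right singular vectors of $\mathbf X^{(0)}$.

Let $T_0\in\{T,q\}$ be the number of columns of $Y^{(r)}$. For contrasts $\gamma,\tilde\gamma\in\mathbb R^p$, define
$$\hat\Sigma_r(\gamma,\tilde\gamma)=\gamma^\top\{Y^{(r)}Y^{(r)\top}-4\sigma^2(T_0/T)I\}\tilde\gamma .$$

To *embed* a finite list of contrasts using $Y^{(r)}$, normalize them, form their matrix $\hat\Sigma_r$, and run $q$ steps of pivoted Cholesky factorization. At step $m$, let $i_0$ index the largest diagonal entry of the current matrix $\Sigma$, and put $\eta_m=C_1^{m-1}\eta$ for a large constant $C_1$. If $\Sigma_{i_0i_0}\le4\eta_m^2$, set all remaining coordinates to zero. Otherwise give contrast $i$ the $m$th coordinate $\hat x_i=\Sigma_{ii_0}/\Sigma_{i_0i_0}^{1/2}$, and subtract $\hat x\hat x^\top$ from $\Sigma$. Undoing the normalization gives points $\hat y(\gamma)\in\mathbb R^q$, with $\hat y(0)=0$. This construction does not require the factors to be estimable.

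### 3.1 Initial Value

Order the sites by increasing $\|s_j\|_\infty$, and let $S_0=\{j:\|s_j\|_\infty\le w\}$. Embed the coordinate vectors $e_j$, $j\in S_0$, using $Y^{(1)}$. Each $\mathbb R^q$-valued polynomial $P$ defines a relation on $S_0$:
$$j\sim k\iff\|\hat y(e_j)-\hat y(e_k)-P(s_j)+P(s_k)\|_\infty\le\Delta_0/(2\sqrt q).\tag{4}$$
List all partitions with at most $G$ blocks that arise in this way.

The relation is determined by the signs of $O(p^2)$ affine functions of the coefficients of $P$. Any $m$ affine functions on $\mathbb R^k$ have at most $(2m+1)^k$ sign patterns. The list therefore has at most $p^C$ members. It is found by adding one affine function at a time and testing linear feasibility.

### 3.2 Iterative Step

For $v\in\mathbb R^p$, define
$$\|v\|_W=\min\ \max_{j\ne k,\ \|\alpha\|_1\le\ell}\frac{|\partial^\alpha(P_j-P_k)(s_j)|}{|s_j-s_k|^{\beta-\|\alpha\|_1}},$$
where the minimum is over scalar polynomials with $P_j(s_j)=v_j$. Taylor's theorem gives $\|v\|_W\le C_2[g]$ whenever $v_j=g(s_j)$ for all $j$. Conversely, Whitney's extension theorem gives such a $g$ with $[g]\le C\|v\|_W$ (Stein, 1970, Chapter VI, Theorem 4). The bounds on derivatives in Stein's statement are removed by the rescaling $g\mapsto t^\beta g(\cdot/t)$ with $t$ small. Put $\mathcal W=\{v:\|v\|_W\le C_2L_0\}$, which is a projection of a polyhedron of polynomial size.

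Given a partition of a set $S$ and two indices $j,k$, let $\gamma_{jk}$ minimize
$$J(\gamma)=\sup_{v\in\mathcal W}|v_j-v_k-\gamma^\top v|+\eta|\gamma|\tag{5}$$
over vectors supported on $S$ that sum to zero on every block. These weights cancel the levels and estimate $f(s_j)-f(s_k)$, following the affine estimation method of Donoho (1994). By linear programming duality, (5) is a second-order cone program.

Extend each listed partition one site at a time. At site $j$, use $S=\{1,\dots,j-1\}$ and $\zeta_{jk}=e_j-e_k-\gamma_{jk}$. Put $j$ in the block of the first $k<j$ with $\hat\Sigma_1(\zeta_{jk},\zeta_{jk})\le\Delta_0^2/4$. If there is none, open a new block. Discard the candidate if it acquires more than $G$ blocks or if (5) has infinite value.

### 3.3 Determining the Pieces and Their Number

For each remaining partition $\pi$, recompute $\gamma^\pi_{jk}$ and $\zeta^\pi_{jk}$ with $S=\{1,\dots,p\}$. Embed all the $\zeta^\pi_{jk}$ together using $Y^{(2)}$. Let $u^\pi_{jk}$ be the unit vector along $\hat y(\zeta^\pi_{jk})$, chosen arbitrarily if that vector is zero.

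Let $K(\pi)$ be the polyhedron of matrices $\mathbf F+\mathbf B$ such that the columns of $\mathbf F$ lie in $\mathcal W$, the rows $b_j$ are constant on the blocks of $\pi$, and
$$\langle b_j-b_k,u^\pi_{jk}\rangle\ge\Delta_0/2\quad\text{for $j,k$ in different blocks}.$$
Discard $\pi$ if $K(\pi)$ is empty. For each unordered pair of candidates, find closest points $x\in K(\pi)$ and $\tilde x\in K(\tilde\pi)$ in Frobenius norm. Put $\Gamma=x-\tilde x$, with columns $\Gamma_1,\dots,\Gamma_q$.

Now embed all the $\zeta^\pi_{jk}$, $\gamma^\pi_{j1}$ and $\Gamma_m$ using $Y^{(3)}$. Apply an orthogonal transformation so that each $\hat y(\zeta^\pi_{jk})$ is within $C\eta|\zeta^\pi_{jk}|$ of its previous value. Say that $\pi$ beats $\tilde\pi$ if
$$\sum_{m=1}^q\hat y(\Gamma_m)_m>\langle (x+\tilde x)/2,\Gamma\rangle,\tag{6}$$
and that $\tilde\pi$ beats $\pi$ otherwise. This adapts the test between convex hypotheses of Goldenshluger et al. (2015) to unknown coordinates. Output the partition $\hat\pi$ that beats all others, and set $\hat f_j=\hat y(\gamma^{\hat\pi}_{j1})$.

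The procedure consists of matrix operations, polynomially many convex programs of polynomial size, and one system of polynomial inequalities in $q^2$ variables, which is tractable for fixed $q$ (Renegar, 1992). It runs in polynomial time in this sense.

## 4 Minimax Recovery of the Pieces

With $\varepsilon$ as in (3), put $\nu=\max(1/2,\beta/d)$ and
$$\Psi(G)=\frac{LG}{p^{\beta/d}}+L\Big(\frac Gp\Big)^{\beta/d}+L^{\frac d{2\beta+d}}\Big(\frac{G^2\varepsilon^2}p\Big)^{\frac\beta{2\beta+d}}+\frac{G\varepsilon}{\sqrt p}.\tag{7}$$
The smooth part is defined only up to a shift and a change of factor coordinates. We therefore use the loss
$$\mathcal L(\hat f,f)=\min_R\max_j|\hat f_j-R^\top\{f(s_j)-f(s_1)\}|,$$
where $R$ ranges over $q\times q$ matrices with singular values in $[1/4,2]$.

**Theorem 2.** *Suppose that (D1) and $\mathcal E$ hold, $G\le cp/\log p$, and*
$$\Delta\ge C(\log p)^\nu\{\varepsilon+\Psi(G)\}.$$
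*For every $\mathbf H$ as in Section 2 and every member of $\mathcal C(G,L,\Delta)$, satisfying (S) if it is assumed, the following holds with probability at least $1-1/p$: $\hat\pi$ is the true partition, and $\mathcal L(\hat f,f)\le C(\log p)^\nu\Psi(G)$.*

**Theorem 3.** *Fix any sites satisfying (D2), and let $q+2\le G\le p$. Either restrict the class by (S), or let $q\ge2$ and leave it unrestricted, with $\varepsilon$ given by (3).*

*(a) If $\Delta\le c\{\varepsilon+\Psi(G)\}$, every estimator of the partition errs with probability at least $1/4$ for some member of the class and some $\mathbf H$.*

*(b) For every $\Delta$, every estimator of $f$ has $\mathcal L(\hat f,f)\ge c\Psi(G)$ with probability at least $1/4$ for some member of the class and some $\mathbf H$.*

In the common range of these theorems, the minimax separation on a jittered lattice is thus $\varepsilon+\Psi(G)$, and the minimax error for the smooth part of a well separated model is $\Psi(G)$, both up to a factor $(\log p)^\nu$.

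The first two terms of (7) persist however many subjects are recruited. The last two show that $G$ pieces reduce the effective number of sites from $p$ to $p/G^2$.

The two noise levels have a structural explanation. The smooth and piecewise constant parts can nearly cancel along one factor, which makes that factor too weak to estimate although it alone distinguishes two pieces. The fourth-root rate familiar from high-dimensional clustering (Ndaoud, 2022) then enters every noise term.

## 5 Regular Lattices

A lattice and its jittered version have the same spacing up to constants, but they behave very differently.

**Theorem 4.** *Let the $p=N^d$ sites be the centers of the cells.*

*(a) If $G\ge\lceil\sqrt N\rceil+q$, then for every $\Delta$ there are two members of $\mathcal C(G,0,\Delta)$ that satisfy (S) and have the same $\Theta$ but different partitions.*

*(b) If $q+2\le G\le N$ and $\Delta\le cL(G/N)^\beta$, the same is true in $\mathcal C(G,L,\Delta)$.*

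*(c) If $G\le c\sqrt N$ and $\Delta\ge CL(G^2/N)^\beta+C\sqrt{\log p}\,\{\varepsilon+\Psi(G^2)\}$, the procedure recovers the partition with probability at least $1-1/p$, in either case of (3).*

*(d) If $G\le c\sqrt N$, $q=1$, $\beta\le2$ and $\sigma=0$, the procedure recovers the partition whenever $\Delta\ge CL(G/N)^\beta$.*

By (a) and (c), the largest number of pieces that can always be identified at some finite separation has order exactly $p^{1/(2d)}$. Under (D1) it is at least $cp/\log p$.

The lattice can also be worse below this barrier. Take $d=3$, $\beta=2$, $q=1$ and $\sigma=0$. The threshold on the lattice is of order $LG^2p^{-2/3}$ until $G$ reaches order $p^{1/6}$, and it then becomes infinite. After jittering it is $LGp^{-2/3}$, up to logarithms, for all $3\le G\le cp/\log p$.

## 6 Discussion

The pieces of SF-FPCA can be recovered without sparsity, contiguity, a minimum size or strong factors. Bounds on $G$ and $L$ cannot be dispensed with, since every loading matrix is a one-piece model with large $L$ and also a model with $L=0$ and at most $p$ pieces.

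The results have several limits. The errors are Gaussian with known variance. The constants and the degree of the running time are large, so Theorem 2 does not certify a fit with 95 ROIs. Theorem 3 uses (D2), so we do not claim that Theorem 2 is sharp for identically distributed sites. On lattices, the exact dependence of the separation on $G$ remains open outside the case in Theorem 4(d).

## Supplementary Material

### A. Proofs of the Identifiability Results

We write $|E|$ for the volume of a set. On a cube $I$ of side $u$, the Taylor polynomial $P$ of $g$ at any point of $I$ satisfies
$$\sup_I|g-P|+u\operatorname{Lip}_I(g-P)\le C[g]u^\beta.$$
Equivalence of norms on polynomials gives $\operatorname{Lip}_IP\le Cu^{-1}\operatorname{osc}_IP$. It also gives $\operatorname{osc}_IP\le C\operatorname{osc}_{I'}P$ for every subcube $I'$ of side at least $\kappa u$. Every point of a cube $Q$ of side at least $w$ lies in a subcube of side $w$, so
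$$\operatorname{Lip}_Qg\le Cw^{-1}(\operatorname{osc}_Qg+[g]w^\beta).\tag{A.1}$$

**Lemma 1.** *Let $Q$ be a cube, $\omega=\operatorname{osc}_Qg>0$, $\operatorname{Lip}_Qg\le\omega/u$ and $0<r\le\omega/2$. Let $F\subset\mathbb R^q$ be Borel. Suppose that, for every $y\in g(Q)$, the set $B(y,r)\setminus F$ is covered by balls whose radii sum to at most $r/4$. Then $|Q\cap g^{-1}F|\ge cu^d$.*

*Proof.* Let $t$ be the side of $Q$, so that $u\le\sqrt d\,t$, and put $\xi=u/(4\sqrt d\,t)$. Choose $x,x'\in Q$ with $|g(x)-g(x')|=\omega$. For $z\in Q$, consider the segment from $(1-\xi)x+\xi z$ to $(1-\xi)x'+\xi z$. It lies in $Q$, and the images of its endpoints are at least $\omega/2$ apart.

Cut the segment each time $g$ first reaches distance $r$ from its value $y$ at the previous cut. This gives at least $\lfloor\omega/(2r)\rfloor\ge\omega/(4r)$ complete subsegments. On each, $|g-y|$ takes every value in $[0,r]$. The values taken at points outside $g^{-1}F$ have measure at most $r/2$. The subsegment therefore meets $g^{-1}F$ in length at least $ru/(2\omega)$, and the whole segment meets it in length at least $u/8$.

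The segments are translates of one another by a cube of side $cu$. Fubini's theorem completes the proof. ∎

Fix $\mathcal A$ as in Theorem 1, and let $m(y,r)$ count its points in the closed ball $B(y,r)$. For $0<\delta\le\delta_0=\Delta/(40G)$, call $B(y,r)$ *$\delta$-heavy* if $0<r\le\Delta$ and $m(y,r)>r/\delta$. Such a ball has $r<G\delta$. Let $F_\delta$ be the closed set of points that are not the center of any $\delta$-heavy ball. Points of $F_\delta$ are at distance at least $\delta$ from $\mathcal A$.

As in the Hardy–Littlewood maximal inequality, Vitali's covering lemma gives the following fact.

**(V)** If all $\delta$-heavy balls centered in $B(y,r)$ have radius at most $r$, then $B(y,r)\setminus F_\delta$ is covered by balls whose radii sum to at most $5\delta\,m(y,2r)$.

Indeed, choose disjoint heavy balls whose fivefold enlargements cover the set. Each radius is less than $\delta$ times the number of points of $\mathcal A$ in the ball, and all the balls lie in $B(y,2r)$.

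**Lemma 2.** *There is a constant $c_*\in(0,1/2]$ with the following property. Let $P$ be a polynomial with $P(s)\in F_\delta$ for some $s$ in a cube $I$, where $\delta\le\delta_0$. Then every subcube $I'$ of relative side at least $\kappa$ satisfies $|I'\cap P^{-1}F_{c_*\delta}|\ge c|I'|$.*

*Proof.* The claim is trivial for constant $P$. Otherwise put $y_0=P(s)$, $a=\operatorname{osc}_IP$ and $\omega=\operatorname{osc}_{I'}P$, so that $\omega\le a\le C\omega$. For all $y$ and $0<t\le\Delta$,
$$m(y,t)\le\delta^{-1}\min(|y-y_0|+t,\ \Delta).\tag{A.2}$$
This follows from $y_0\in F_\delta$ if $|y-y_0|+t\le\Delta$, and from $G\le\Delta/\delta$ otherwise.

Take $r=\min(\omega,\Delta)/2$ and $y\in P(I')$. By (A.2), a $c_*\delta$-heavy ball centered in $B(y,r)$ has radius $t\le c_*\min(2a+t,\Delta)$. Hence $t\le Cc_*r\le r$ if $c_*$ is small. Also, $m(y,2r)\le\min(2a,\Delta)/\delta\le Cr/\delta$. By (V), the set $B(y,r)\setminus F_{c_*\delta}$ is covered by balls whose radii sum to at most $5Cc_*r\le r/4$. Apply Lemma 1 on $I'$, with $u$ a constant multiple of its side. ∎

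For $M\le p$, let $\mathcal S_M$ be the class of sets
$$E=\bigcup_{i=1}^M\{s\in I_i:\|P_i(s)-a+\tilde a\|_\infty>\xi\ \text{ for all }a\in A,\ \tilde a\in\tilde A\},\tag{A.3}$$
where the $I_i$ are open cubes, the $P_i$ are polynomials, $\xi>0$, and $A,\tilde A$ have at most $M$ points each.

**Lemma 3.** *Under (D1), with probability at least $1-1/p$, every $E\in\mathcal S_M$ with $M\le p$ and $\mu(E)\ge C_3M\log p$ contains at least $\mu(E)/8$ sites.*

*Proof.* We use the symmetrization of Vapnik and Chervonenkis (1971). A set (A.3) has at most $CM$ real parameters. Its intersection with $2p$ given points is determined by the signs of at most $CpM^3$ affine functions of these parameters. There are thus at most $p^{CM}$ such intersections.

Put $\mu_0=C_3M\log p$. Let $U$ and $U'$ count the points of $E$ among the sites and among an independent copy of them. For fixed $E$ with $\mu(E)\ge\mu_0$, Chebyshev's inequality gives $U'\ge\mu(E)/2$ with probability at least $1/2$. So the failure probability for this $M$ is at most twice the probability that some $E$ satisfies
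$$U+U'\ge\mu_0/2,\qquad U'-U\ge\tfrac35(U+U').$$

Swap each site with its copy independently with probability $1/2$. This preserves the joint law and the value of $U+U'$. It makes $U'-U$ a sum of at most $U+U'$ independent signs. Hoeffding's inequality bounds the failure probability by $2p^{CM}e^{-9\mu_0/100}$. Take $C_3$ large and sum over $M$. ∎

**Proof of Theorem 1.** Let $\mathcal E$ be the event in Lemma 3. By (2) and (A.1), $\operatorname{Lip}_Qg\le Cw^{-1}\operatorname{osc}_Qg$. With $r=\Delta/2$ and $\delta=\delta_0$, the sum of radii in (V) is at most $5\delta_0G=r/4$. Lemma 1 gives
$$|Q\cap g^{-1}F_{\delta_0}|\ge cw^d.$$

Put $\rho=(C_4\log p/p)^{1/d}$ with $C_4$ large. The constant in (2) is chosen after $C_4$, so that $w\ge\rho$. Tile $Q$ with equal cubes of side between $\rho$ and $2\rho$. Let $I_1,\dots,I_M$ be the tiles that meet $g^{-1}F_{\delta_0}$. Their total volume is at least $cw^d$, so $G\le M\le p$ by (2). Let $P_i$ be the Taylor polynomial of $g$ at a point of $I_i\cap g^{-1}F_{\delta_0}$.

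We apply Lemma 2 at two scales. First, $|I_i\cap P_i^{-1}F_{c_*\delta_0}|\ge c|I_i|$. Cells not contained in the interior of $I_i$ occupy a fraction at most $2d/(N\rho)$ of it, which is small when $C_4$ is large. So at least $cp|I_i|$ cells in the interior of $I_i$ meet $P_i^{-1}F_{c_*\delta_0}$.

Second, apply Lemma 2 to each such cell and its subcube from (D1). The part of that cell mapped by $P_i$ into $F_{c_*^2\delta_0}$ has $\mu$-measure at least $c$.

Now form (A.3) from the interiors of the $I_i$, with $\xi=c_*^2\delta_0/(2\sqrt q)$. We have shown that $\mu(E)\ge cp\sum_i|I_i|$, where $c$ does not depend on $C_4$. This is at least $C_3M\log p$ for large $C_4$. By Lemma 3, $E$ contains at least $cpw^d$ sites. At each of them,
$$\operatorname{dist}\{g(s_j),\mathcal A\}\ge\xi-C[g]\rho^\beta\ge\xi/2,$$
by (2). Since $\xi$ is a constant multiple of $\Delta/G$, the theorem follows. ∎

**Proof of Corollary 1.** Put $g=f-\tilde f$ and $\mathcal A=\{\tilde b_j-b_k:j,k\le p\}$. A ball of radius $\Delta/3$ contains at most $G$ points of $\mathcal A$, because each value of $b_k$ admits at most one value of $\tilde b_j$. Moreover,
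$$\theta_j-\tilde\theta_j=g(s_j)-(\tilde b_j-b_j).$$
Since the partitions differ, two of the vectors $\tilde b_j-b_j$ are at least $\Delta$ apart. Hence either $\|\Theta-\tilde\Theta\|_F\ge\Delta/3$, or $g$ has oscillation at least $\Delta/3$. In the second case, apply Theorem 1 on $[0,1]^d$ with $\Delta/3$ in place of $\Delta$. ∎

**Proof of Proposition 1.** Replacing $(\tilde{\mathbf B},\tilde f)$ by $(\tilde{\mathbf B}R,R^\top\tilde f)$, we may assume $R=I$. There are finitely many pairs of partitions, so fix one. Let $\mathcal V\subset\mathbb R^p$ be the sum of their two spaces of piecewise constant vectors. Its dimension $r$ is at most $2G-1$. After relabeling, $\mathcal V$ is defined by linear equations $v_j=l_j(v_1,\dots,v_r)$ for $j>r$.

Impose these equations one at a time on $v_j=g(s_j)$, with $g\in\mathcal M$. Constants satisfy all of them. If a nonconstant $g$ survives the equations before $j$, it can be chosen independently of $s_j$. Its level sets are null, so it almost surely violates equation $j$, and the dimension drops. After $p-r\ge\tau-1$ equations, only constants remain. Apply this to each coordinate of $f-\tilde f$. ∎

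### B. Proof of Theorem 2

We isolate the two properties of the design that the procedure needs.

**(P1)** There are $a\ge w^\beta$ and $\lambda>0$ such that, for every cube $Q\subset[0,1]^d$ of side at least $w$, every scalar $g$ and every $A\subset\mathbb R$ with at most $G$ points,
$$\operatorname{osc}_Qg\le a[g]+\lambda\Big[\sum_{s_j\in\operatorname{int}Q}\operatorname{dist}\{g(s_j),A\}^2\Big]^{1/2}.$$

**(P2)** Members of $\mathcal C(G,CL,\Delta/8)$ with different partitions satisfy $\|\Theta-\tilde\Theta\|_F>C\eta$.

**Proposition 2.** *Suppose that (P1) and (P2) hold and $\Delta\ge C\{aL+(1+\lambda)\eta\}$, with sufficiently large constants. Then, with probability at least $1-1/p$, $\hat\pi$ is the true partition $\pi^*$ and $\mathcal L(\hat f,f)\le C(aL+\lambda\eta)$.*

*Proof.* **Step 1: normalization.** We claim that, conditionally on $\mathbf X^{(0)}$ and outside an event of probability $e^{-p/2}$,
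$$Y^{(r)}=\Theta RW^\top+2\sigma T^{-1/2}Z^{(r)}.$$
Here $W$ has $q$ orthonormal columns, $R$ has singular values in $[1/4,2]$, and the $Z^{(r)}$ are independent standard Gaussian matrices. Without (S), this follows from the singular value decomposition of $\mathbf H$.

Under (S), the noise $E$ in $\mathbf X^{(0)}$ has operator norm at most $4\sigma(\sqrt p+\sqrt T)$ with probability at least $1-e^{-p/2}$, by the standard Gaussian bound. Since $\Theta\mathbf H$ has rank $q$,
$$\|\Theta\mathbf H(I-VV^\top)\|\le\|\mathbf X^{(0)}(I-VV^\top)\|+\|E\|\le2\|E\|.$$
Thus $\|\mathbf H(I-VV^\top)\|\le\sqrt T/4$, and the claim holds with $R=T^{-1/2}\mathbf HV$ and $W=I$.

From now on we write $\Theta$ for $\Theta R$ and transform $\mathbf B$ and $f$ accordingly. The pair belongs to $\mathcal C(G,L_0,\Delta_0)$ and has the same partition.

**Step 2: accuracy of an embedding.** Consider at most $p^C$ unit contrasts independent of $Z^{(r)}$, and put $\psi(\gamma)=W^\top Y^{(r)\top}\gamma$. Then
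$$\hat\Sigma_r(\gamma,\tilde\gamma)-\langle\psi(\gamma),\psi(\tilde\gamma)\rangle=\frac{4\sigma^2}T\gamma^\top\{Z^{(r)}(I-WW^\top)Z^{(r)\top}-T_0I\}\tilde\gamma.$$
Bernstein's inequality bounds this by $C\sigma^2T^{-1}(\sqrt{T_0\log p}+\log p)$, except with probability an arbitrarily large negative power of $p$. Together with a Gaussian tail bound, this shows that with probability at least $1-p^{-2}$, all the contrasts satisfy
$$|\psi(\gamma)-\Theta^\top\gamma|\le\eta,\qquad|\hat\Sigma_r(\gamma,\tilde\gamma)-\langle\psi(\gamma),\psi(\tilde\gamma)\rangle|\le\eta^2.\tag{B.1}$$

Suppose that, at Cholesky step $m$, the current matrix is entrywise within $\eta_m^2$ of the Gram matrix of vectors $\psi_i$ in a space of dimension $q-m+1$. If the factorization stops, all $|\psi_i|\le\sqrt5\,\eta_m$.

Otherwise $t=|\psi_{i_0}|>\sqrt3\,\eta_m$, and all $|\psi_i|\le\sqrt2\,t$. The coordinates $x_i=\langle\psi_i,\psi_{i_0}\rangle/t$ then satisfy
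$$|\hat x_i-x_i|\le C\eta_m^2/t\le C\eta_m,\qquad|\hat x_i\hat x_k-x_ix_k|\le C\eta_m^2.$$
So the updated matrix is within $\eta_{m+1}^2$ of the Gram matrix of the projections orthogonal to $\psi_{i_0}$. By induction, there is one orthogonal matrix $O$ such that
$$|\hat y(\gamma)-O\Theta^\top\gamma|\le C\eta|\gamma|\quad\text{for every listed }\gamma.\tag{B.2}$$

**Step 3: the initial list.** Take $P$ to be a Taylor polynomial of $Of$ on $[0,w]^d$. By (B.2), the vector in (4) is within $C(Lw^\beta+\eta)<\Delta_0/(2\sqrt q)$ of $O(b_j-b_k)$. The list therefore contains the restriction of $\pi^*$ to $S_0$.

**Step 4: extension.** Suppose that $S=\{1,\dots,j-1\}\supset S_0$ carries its true partition. The cube $Q=[0,\|s_j\|_\infty]^d$ contains $s_1,\dots,s_j$, and all its interior sites belong to $S$. Let $\Pi$ be the orthogonal projection onto vectors supported on $S$ with zero block sums. For $v\in\mathbb R^p$, apply (P1) to a Whitney extension of $v$, with $A$ the set of block means. This gives
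$$|v_j-v_k|\le Ca\|v\|_W+\lambda|\Pi v|\qquad(k<j).$$

By the Hahn–Banach theorem, a linear functional bounded by a sum of two seminorms is a sum of two functionals, one bounded by each. So there is a $\gamma$ in the range of $\Pi$ with $|\gamma|\le\lambda$ and $|v_j-v_k-\gamma^\top v|\le Ca\|v\|_W$ for all $v$. The minimum in (5) is thus at most $J_*=C(aL+\lambda\eta)$. Since $\mathbf B^\top\gamma_{jk}=0$,
$$|\Theta^\top\zeta_{jk}-(b_j-b_k)|\le\sqrt q\,J_*,\qquad\eta|\gamma_{jk}|\le J_*,\qquad\eta|\zeta_{jk}|\le\sqrt2\,\eta+J_*.\tag{B.3}$$
Taking $Q=[0,1]^d$ gives the same bounds when $S$ contains all the sites.

The contrasts computed from the true partitions do not depend on $Z^{(1)}$, so (B.1) applies to all of them. With (B.3), it shows that $\max\{\hat\Sigma_1(\zeta_{jk},\zeta_{jk}),0\}^{1/2}$ is within $C(J_*+\eta)<\Delta_0/2$ of $|b_j-b_k|$. By induction on $j$, the correct initial partition is extended to $\pi^*$.

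**Step 5: selection.** The contrasts embedded using $Y^{(2)}$ and $Y^{(3)}$ depend only on earlier copies. So (B.2) holds for both embeddings, and an aligning orthogonal transformation exists. After any such alignment, (B.2) holds for the last embedding with some orthogonal $O$. By the alignment and (B.3), the vector defining $u^{\pi^*}_{jk}$ is within $C(J_*+\eta)\le\Delta_0/4$ of $O(b_j-b_k)$. For different pieces, it follows that
$$\langle O(b_j-b_k),u^{\pi^*}_{jk}\rangle\ge\Delta_0/2.$$
Hence $\Theta O^\top\in K(\pi^*)$.

By Whitney's theorem, every element of $K(\pi)$ is the loading matrix of a member of $\mathcal C(G,CL,\Delta/8)$ whose partition is exactly $\pi$. So (P2) gives $\|\Gamma\|_F>C\eta$ for every pair. For a pair with $x\in K(\pi^*)$, convexity and the choice of closest points give
$$\langle\Theta O^\top-(x+\tilde x)/2,\ \Gamma\rangle\ge\|\Gamma\|_F^2/2.$$
By (B.2), the left side of (6) differs from $\langle\Theta O^\top,\Gamma\rangle$ by at most a constant times $\eta\|\Gamma\|_F$, which is smaller than this margin. The case $\tilde x\in K(\pi^*)$ is symmetric. Thus $\pi^*$ beats every other candidate.

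Finally, (B.2) and (B.3) give $|\hat f_j-O\{f(s_j)-f(s_1)\}|\le CJ_*$. The exceptional events have total probability at most $e^{-p/2}+4p^{-2}\le1/p$. ∎

**Proof of Theorem 2.** Let $w_0=(CG\log p/p)^{1/d}\le1$. For $w\in[w_0,1]$, put
$$a=C\{w^\beta+G(\log p/p)^{\beta/d}\},\qquad\lambda=CG(pw^d)^{-1/2}.$$
If $\operatorname{osc}_Qg>a[g]$, apply Theorem 1 to $ge_1$, with $\tilde A=\{0\}$ and with $\operatorname{osc}_Qg$ in place of $\Delta$. This proves (P1). Corollary 1 gives (P2) whenever $\Delta\ge C\{aL+(1+\lambda)\eta\}$.

Choose $w$ to be the point of $[w_0,1]$ nearest to
$$\{G^2\varepsilon^2\log p/(L^2p)\}^{1/(2\beta+d)},\tag{B.4}$$
with $w=1$ if $L=0$. The value (B.4) balances $Lw^\beta$ and $\lambda\eta$. If it is below $w_0$, both are at most $CLw_0^\beta$. If it exceeds one, both are at most $CG\varepsilon\sqrt{\log p/p}$. In all cases, $aL+\lambda\eta\le C(\log p)^\nu\Psi(G)$, and Proposition 2 applies. ∎

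### C. Proof of Theorem 3

Put $K=G-q\ge2$, and note that $K-1\ge G/(q+2)$. For a scalar function $g$, write $\mathbf g=(g(s_j))_{j\le p}$. The range of a vector means its maximum minus its minimum.

**Lemma 4.** *Suppose that $[g]\le L$, that $v\in\mathbb R^p$ takes at most $K$ values, and that $|v-\mathbf g|\le c_0\varepsilon$ for a small constant $c_0$. If $v$ has range at least $\Delta$, the conclusion of Theorem 3(a) holds. For every $\Delta$, the conclusion of Theorem 3(b) holds with the range of $\mathbf g$ in place of $\Psi(G)$.*

*Proof.* Let $D$ be large. Put $b_j=0$ if $v_j$ is the smallest or the largest value of $v$. Otherwise put $b_j=Dke_1$, where $v_j$ is the $k$th smallest value. Set
$$f=0,\qquad\tilde b_j=b_j+v_je_q,\qquad\tilde f=-ge_q.$$
Both pairs belong to $\mathcal C(K,L,\Delta)$. The two extreme level sets of $v$ form one piece of $\mathbf B$ and two pieces of $\tilde{\mathbf B}$. Also, $\tilde\Theta-\Theta=ze_q^\top$ with $z=v-\mathbf g$.

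If (S) is imposed, set aside one site at each extreme and choose $q$ other sites. Redefine their $b_j$ as $D^2e_1,\dots,D^2e_q$, and keep the formula for $\tilde b_j$. There are now at most $G$ pieces. For large $D$, both loading matrices satisfy (S) and remain $\Delta$-separated. Fix $\mathbf H$ with $\mathbf H\mathbf H^\top=TI$. The means of $\mathbf X$ differ by $\sqrt T|z|\le c_0\sigma$ in Frobenius norm, so the total variation distance is at most $1/2$.

If (S) is not imposed and $q\ge2$, put $m=T-q+1\ge T/q$. Let the first $q-1$ rows of $\mathbf H$ be $\sqrt T$ times the last $q-1$ coordinate vectors. Let its last row be $\sqrt{T/m}\,(\xi_1,\dots,\xi_m,0,\dots,0)$, with independent random signs $\xi_i$. Then $\mathbf H\mathbf H^\top=TI$. The last column of $\Theta$ is zero, so the law under $\Theta$ does not depend on $\xi$. For $\sigma>0$, the mixture under $\tilde\Theta$ satisfies
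$$1+\chi^2=\cosh^m\Big(\frac{T|z|^2}{m\sigma^2}\Big)\le\exp\Big(\frac{T^2|z|^4}{2m\sigma^4}\Big)\le e^{qc_0^4/2}.$$
The total variation distance is again at most $1/2$. For $\sigma=0$ the laws coincide. In every case, any test errs with probability at least $1/4$ under one of the two hypotheses. This proves the first claim.

For the second claim, use $b_j=Dke_1$ at the extreme values too. Both pairs are then $\Delta$-separated for large $D$, whatever $\Delta$ is. For any $\hat f$, the sum $\mathcal L(\hat f,f)+\mathcal L(\hat f,\tilde f)$ is at least one eighth of the range of $\mathbf g$. The same testing bound applies. ∎

It remains to construct, for each term of (7), a pair $(g,v)$ such that the ranges of $v$ and $\mathbf g$ are both at least a constant times that term. Terms equal to zero need no construction.

By (D2), at most $Cpu^d$ other sites lie within maximum-norm distance $u$ of $s_1$, for every $u>0$. In particular, some site is at distance at least a constant $c_1$ from $s_1$. Let $x$ be an affine function whose minimum and maximum over the sites are 0 and 1. Since $\beta>1$, we have $[x]=0$. Let $\varphi$ be smooth and supported in $(-1,1)^d$, with $0\le\varphi\le\varphi(0)=1$.

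*The term $G\varepsilon/\sqrt p$.* Take $g=\omega x$, and round $\mathbf g$ to multiples of $\omega/(K-1)$ to obtain $v$. Then $|v-\mathbf g|\le\omega\sqrt p/(K-1)$, which permits $\omega=cG\varepsilon/\sqrt p$.

*The term $LGp^{-\beta/d}$.* Define $v$ by the same rounding, and take
$$g(s)=\omega x(s)+\sum_j\{v_j-\omega x(s_j)\}\,\varphi\{2N(s-s_j)/\kappa\}.$$
The bumps have disjoint supports. So $\mathbf g=v$ and $[g]\le C\omega N^\beta/K$, which permits $\omega=cLGp^{-\beta/d}$.

*The term $L(G/p)^{\beta/d}$.* Take
$$g(s)=\omega\varphi\{(s-s_1)/u\},\qquad\omega=cLu^\beta,\tag{C.1}$$
with $u=c(K/p)^{1/d}$. At most $K-2$ sites other than $s_1$ lie in the support. Thus $v=\mathbf g$ takes at most $K$ values and has range $\omega$.

*The remaining term of (7).* Use (C.1) with $u=c\{G^2\varepsilon^2/(L^2p)\}^{1/(2\beta+d)}$. If $u\le c_1$, round $\mathbf g$ to multiples of $\omega/(K-1)$. Both ranges equal $\omega$, and $|v-\mathbf g|\le C\omega\sqrt{pu^d}/K\le c_0\varepsilon$. If $u>c_1$, then $L\le CG\varepsilon/\sqrt p$. The term is then at most $CG\varepsilon/\sqrt p$, which has already been treated.

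For the additional term $\varepsilon$ in part (a), take $g=0$ and $v=(c_0\varepsilon,0,\dots,0)$. Applying Lemma 4 to the largest term proves the theorem. ∎

### D. Proof of Theorem 4

Write the first coordinate of a site as $(i+1/2)/N$, where $0\le i<N$.

**(a)** Let $k=\lceil\sqrt N\rceil$, and write $i=ki_1+i_0$ with $0\le i_0,i_1<k$. Take
$$f=\Delta ie_1,\quad b=-\Delta i_0e_1,\qquad\tilde f=0,\quad\tilde b=\Delta ki_1e_1.$$
The function $f$ is affine, and the loadings agree. Each partition has at most $k$ pieces with $\Delta$-separated levels. Sites with $i=0$ and $i=1$ share a piece only in the second partition. To enforce (S), keep two such sites and give $q$ other sites the values $b_j=De_1,\dots,De_q$, with $\tilde b_j=b_j+f(s_j)$ and $D$ large.

**(b)** Put $K=G-q$ and $u=(K-1)/N$. Let $g$ be a bump in the first coordinate only, centered at $i=0$, of half-width $u$ and height $cLu^\beta$. Then $v=\mathbf g$ takes at most $K$ values and has range $cLu^\beta$. Use the construction in Lemma 4, where now $z=0$.

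For the upper bounds we need a lattice substitute for Theorem 1.

**Lemma 5.** *Let $\mathcal A\subset\mathbb R^q$ have at most $K$ points, and let $Q$ have side at least $w\ge CK/N$. If $\omega=\operatorname{osc}_Qg>0$ and $\omega\ge[g]w^\beta$, then at least $cpw^d$ interior sites of $Q$ satisfy $\operatorname{dist}\{g(s_j),\mathcal A\}\ge\omega/(16K)$.*

*Proof.* Let $F$ be the set of points at distance at least $\omega/(8K)$ from $\mathcal A$. By (A.1) and Lemma 1 with $r=\omega/2$, we have $|Q\cap g^{-1}F|\ge cw^d$. Tile $Q$ with equal cubes of side between $3/N$ and $6/N$. At least $cpw^d$ tiles meet $g^{-1}F$, and each has an interior site. On each tile, $g$ varies by at most $C\omega/(wN)\le\omega/(16K)$. ∎

**(c)** For $w\in[CG^2/N,1]$, Lemma 5 with $K=G^2$ gives (P1) with $a=w^\beta$ and $\lambda=CG^2(pw^d)^{-1/2}$. Substituting it for Theorem 1 in the proof of Corollary 1 gives (P2) whenever $\Delta\ge C\{aL+(1+\lambda)\eta\}$. Choose $w$ to be the point of this interval nearest to (B.4) with $G^2$ in place of $G$, and apply Proposition 2.

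**(d)** Take $w=CG/N$. Lemma 5 with $K=G$ gives (P1) with $a=w^\beta$. Since $\eta=0$, property (P2) only requires that different partitions give different loadings. Suppose that two members of $\mathcal C(G,CL,\Delta/8)$ violate this. Then $g=f-\tilde f$ has $[g]\le CL$ and oscillation at least $\Delta/8$. At the sites, it takes at most $G^2$ values in total, and at most $G$ values in any interval of length $\Delta/16$.

Start at a site nearest the center, and move to a lattice neighbor with a larger value of $g$ for as long as possible. There are fewer than $G^2\le c^2N$ moves. The walk therefore ends at a site $s_*$ that has all $2d$ neighbors, none with a larger value. Each partial derivative of $g$ vanishes somewhere within distance $1/N$ of $s_*$. Since $\beta\le2$, this gives $|\nabla g(s_*)|\le CLN^{1-\beta}$.

On a cube of side $w$ containing $s_*$, the oscillation of $g$ is thus at most $CLw^\beta<\Delta/16$. Enlarge this cube continuously inside $[0,1]^d$ until the oscillation equals $\Delta/16$. At the sites of the enlarged cube, $g$ takes at most $G$ values. Then (P1) gives $\Delta/16\le CLw^\beta$, a contradiction. So (P2) holds. When $\sigma=0$, none of the exceptional events in Proposition 2 occurs, and the procedure recovers the partition. ∎
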